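# Separate Inputs, Shared Signal: When Separable Critics Beat Concatenated Ones in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear dependence between two high-dimensional variables is commonly detected by training a neural critic to tell true pairs from shuffled ones. Swain, Ridout, and Nemenman suggested that a separable critic should gain steadily on a concatenated one as the dimensions $N_X\le N_Y$ become more mismatched. We settle this question for wide, smooth critics trained with the quadratic contrastive objective, for any dependence of bounded $\chi^2$ information between isotropic variables. We derive the asymptotically exact learning curve, uniformly in training time and weight decay. A separable critic learns a dependence of degree $j$ in $X$ and $k$ in $Y$ from $T\gg N_X^jN_Y^k$ samples, and no method can guarantee this with fewer. A concatenated critic also fails in $j-1$ polynomially wide windows of sample size, however it is stopped or decayed. The suggested advantage thus exists only for dependence that is nonlinear in the smaller variable. It equals $(N_Y/N_X)^{j-1}$ up to $N_Y=N_X^3$. At larger mismatch, the concatenated critic finds the signal, loses it as data are added, and finds it again. We also obtain an exact law for the first gradient of finite networks of any architecture.

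## I. INTRODUCTION

Paired recordings rarely have matched sizes. A stimulus or a posture with tens of coordinates may be recorded alongside thousands of neurons. Swain, Ridout, and Nemenman [1] showed that such a mismatch changes which linear method is preferable: a shared signal can be visible in the cross covariance of $X$ and $Y$ while hidden in the covariance of the concatenated variable. Exact thresholds and optimal spectral methods for the linear problem have since been worked out [2–4].

For nonlinear dependence, one instead trains a *critic* $f(x,y)$ to score the $T$ observed pairs $(x_i,y_i)$ above the $T^2$ recombined pairs $(x_i,y_l)$ [5]. A *separable* critic encodes each variable with its own network, while a *concatenated* critic feeds $(x,y)$ to a single network. Which is more data efficient is debated [6]. Reference [1] closes by likening these designs to the cross and joint covariances, and by proposing that the advantage of the separable critic grows gradually with the mismatch.

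To our knowledge, this proposal has not been analyzed. Recent theory of critics concerns which dependencies they can represent and how large an embedding they need [7,8]. High-dimensional analyses of kernel tests treat statistics that are not trained [9]. The closest work is the theory of kernel regression by Ghorbani, Mei, Misiakiewicz, and Montanari, which includes products of spheres of different sizes [10], and its refinements describing benign overfitting and multiple descent [11,12]. We borrow their splitting of a kernel matrix into a low-degree part and a near-identity part. Their theorems assume independent training points, however. A critic is fitted on a grid of $T^2$ strongly dependent points, to a target whose norm diverges, and this changes the answer.

Here we show that a trained wide critic is an explicit linear filter applied to the cross covariances of polynomial features of $X$ and $Y$. This gives the phase diagram of both designs. For a dependence of degree $j$ in $X$ and $k$ in $Y$, both need $T\gg N_X^jN_Y^k$. The separable critic needs nothing more. The concatenated critic is also blind whenever

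$$
\frac{N_Y^{k+i}}{N_X^{j-i}}\ll T\ll N_Y^{k+i}N_X^{j-i}\qquad\text{for some } i=1,\dots,j-1 . \tag{1}
$$

We end by showing that rescaling the inputs removes these windows. The results on full training concern the wide, or kernel, limit. For finite networks we treat only the first gradient.

## II. MODELS

Let $x$ and $y$ be uniform on the spheres of radius $\sqrt{N_X}$ in $\mathbb R^{N_X}$ and $\sqrt{N_Y}$ in $\mathbb R^{N_Y}$, as for white Gaussian variables normalized to fixed length. Norms and inner products of functions refer to the product of these two laws. The joint law has density $1+L(x,y)$ relative to this product, and we observe $T$ independent pairs.

We assume only that $\|L\|$ stays between two positive constants. Here $\|L\|^2$ is the $\chi^2$ information between $X$ and $Y$. Expanding in spherical harmonics,

$$
L=\sum_{j,k\ge1}L_{jk},
$$

where $L_{jk}$ has degree $j$ in $x$ and $k$ in $y$. We call $(j,k)$ its *type*. Linear correlation has type $(1,1)$. A population $Y$ whose mean response is tuned nonlinearly to $X$ contributes types $(j,1)$ with $j\ge2$.

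We say that $(j,k)$ is the *leading type* if $\|L_{jk}\|$ is bounded below and $L_{j'k'}=0$ unless $j'\ge j$ and $k'\ge k$. For a single shared mode, $L=F(x)G(y)$, this refers to the lowest degrees present in $F$ and $G$. For a set $\mathcal S$ of types, $L_{\mathcal S}$ is the sum of the corresponding components.

Write $N=N_X+N_Y$ and $\omega=N_X/N\le1/2$. A separable critic has two first layers, $\mathbf W_Xx/\sqrt{N_X}$ and $\mathbf W_Yy/\sqrt{N_Y}$. A concatenated critic has one, $\mathbf W(x,y)/\sqrt N$. These weights start as independent standard Gaussians, and the later layers are arbitrary.

Let $\Theta=\mathbb E_\theta[\nabla_\theta f(x,y)\cdot\nabla_\theta f(x',y')]$ be the tangent kernel averaged over initialization, which we assume finite. With $u=x\cdot x'/N_X$ and $v=y\cdot y'/N_Y$, a Hermite expansion in the first layer [13] gives

$$
\Theta=\sum_{m,n\ge0}c_{mn}u^mv^n,\qquad c_{mn}\ge0 . \tag{2}
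$$

For a separable critic, the $c_{mn}$ do not depend on the dimensions. For a concatenated critic, $\Theta=\sum_d\kappa_d\,(\omega u+(1-\omega)v)^d$ with dimension-free $\kappa_d\ge0$, so that

$$
c_{mn}=\kappa_{m+n}\binom{m+n}{m}\omega^m(1-\omega)^n . \tag{3}
$$

We train with the quadratic contrastive objective [14],

$$
\hat J(f)=\frac1T\sum_if(x_i,y_i)-\frac1{T^2}\sum_{i,l}\Big[f(x_i,y_l)+\tfrac12f(x_i,y_l)^2\Big]. \tag{4}
$$

Its population version is $\langle f,L\rangle-\|f\|^2/2$, which is maximal at $f=L$.

A *wide critic* is the result of gradient ascent on Eq. (4) in the Hilbert space of $\Theta$. It starts at $f=0$ and runs for a time $t\in(0,\infty]$ with weight decay $\gamma\ge0$. This is the standard description of infinitely wide networks [15], in which the embedding of a separable critic is also wide.

For wide critics we make the following assumptions.

- In the separable case, all $c_{mn}>0$.
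- In the concatenated case, all $\kappa_d>0$, and $\sum_d\kappa_dd^p<\infty$ for every $p$.

These hold, for example, for tanh or softplus networks of any fixed depth with Gaussian biases.

We take $N_X\to\infty$ with

$$
N_Y=N_X^{\,r+o(1)},\qquad T=N_X^{\,\tau+o(1)},\qquad r\ge1,\quad\tau>0 .
$$

For wide critics we exclude phase boundaries by assuming $|\tau-kr|\ne j$ for all integers $k\ge0$ and $0\le j\le\tau$. This removes finitely many $\tau$ from any bounded interval. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the dimensions, $t$, or $\gamma$.

As in Ref. [1], detection means a nonvanishing overlap with the true signal. Here the overlap is

$$
\mathcal O(f)=\frac{|\langle f,L\rangle|}{\|f\|\,\|L\|}.
$$

## III. RESULTS

### A. Kernel spectra

We begin with standard facts, collected in Ref. [10]. Primes mark quantities belonging to $Y$.

The harmonics of degree $j$ form a space of dimension $B_j\sim N_X^j/j!$. An orthonormal basis $\phi_j(x)\in\mathbb R^{B_j}$ satisfies

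$$
\phi_j(x)\cdot\phi_j(x')=B_j\,p_j(u),\qquad p_j(1)=1,\qquad\mathbb E\,p_j(u)^2=1/B_j .
$$

Further, $u^m=\sum_{j\le m}w_{mj}p_j(u)$, where the $w_{mj}$ are nonnegative, sum to one, and obey $w_{mm}\to1$. We identify a function of type $(j,k)$ with its $B_j\times B'_k$ matrix of coefficients.

On type $(j,k)$, the kernel $\Theta$ therefore has the eigenvalue

$$
\lambda_{jk}=\frac{\nu_{jk}}{B_jB'_k},\qquad\nu_{jk}=\sum_{m,n}c_{mn}w_{mj}w'_{nk}.
$$

Put $\alpha=1$ for a wide separable critic and $\alpha=\omega$ for a wide concatenated one. For fixed $j$ and $k$,

$$
\nu_{jk}\gtrsim\alpha^j,\qquad\sum_{j'\ge j}\sum_{k'\ge0}\nu_{j'k'}\lesssim\alpha^j . \tag{5}
$$

The first bound keeps only the term $(m,n)=(j,k)$. The sum in the second is at most $\sum_{m\ge j,\,n}c_{mn}$. Under Eq. (3), this is at most $\omega^j\sum_d\kappa_d\binom dj$.

### B. The first gradient of a finite critic

Consider a network of any width, depth, and activation, with its initial output subtracted so that training starts at $f=0$. At that point Eq. (4), InfoNCE, and the Donsker–Varadhan objective [5] have the same gradient,

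$$
\hat\nabla=\frac1T\sum_{i,l}H_{il}\nabla_\theta f(x_i,y_l),\qquad H=I-\frac1T\mathbf 1\mathbf 1^\top .
$$

In the spirit of Ref. [16], we measure its quality by a signal-to-noise ratio $R$. The signal is $\mathbb E_\theta|\mathbb E_{\rm data}\hat\nabla|^2$. The noise is $\mathbb E|\hat\nabla|^2$ when $X$ and $Y$ are independent. Let $R_{\rm sep}$ and $R_{\rm con}$ be the suprema of $R$ over all architectures of each design.

**Theorem 1.** *At all finite sizes, $R_{\rm con}\le R_{\rm sep}$. If $L$ has leading type $(j,k)$ and $d=j+k$, then*

$$
\frac{R_{\rm con}}{R_{\rm sep}}=(1+o(1))\,\frac{\binom dj\,\omega^j(1-\omega)^k}{1-\omega^d-(1-\omega)^d}\;\asymp\;\Big(\frac{N_X}{N_Y}\Big)^{j-1}. \tag{6}
$$

*Proof.* Averaging over four independent uniform points, define

$$
\sigma_{mn}=\mathbb E[L(x,y)L(x',y')u^mv^n],\qquad\eta_{mn}=(1-\mathbb Eu^m)(1-\mathbb Ev^n).
$$

Both vanish if $m=0$ or $n=0$. Otherwise $1-2/N_X\le\eta_{mn}\le1$.

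The signal is $(1-1/T)^2\sum c_{mn}\sigma_{mn}$. The matrix with entries $(x_i\cdot x_l/N_X)^m$ has mean $(1-\mathbb Eu^m)I+(\mathbb Eu^m)\mathbf 1\mathbf 1^\top$. Since $H\mathbf 1=0$, the noise is $(T-1)T^{-2}\sum c_{mn}\eta_{mn}$. Thus

$$
R=(T-1)\frac{\sum c_{mn}\sigma_{mn}}{\sum c_{mn}\eta_{mn}} . \tag{7}
$$

A single unit with Hermite activation and zero initial output weight realizes any one $\kappa_d$ alone. A product of two such units realizes any one $c_{mn}$ alone. Hence $R_{\rm sep}=(T-1)\sup_{m,n\ge1}\sigma_{mn}/\eta_{mn}\ge R_{\rm con}$. By Eq. (3),

$$
R_{\rm con}=(1+o(1))(T-1)\sup_{d'\ge2}\mathbb E\,\sigma_{M,d'-M},
$$

where $M$ is binomial with parameters $(d',\omega)$, conditioned on $0<M<d'$.

Now use

$$
\sigma_{mn}=\sum_{j',k'}\frac{w_{mj'}w'_{nk'}\|L_{j'k'}\|^2}{B_{j'}B'_{k'}} .
$$

This vanishes unless $m\ge j$ and $n\ge k$. It is $\asymp1/(B_jB'_k)$ at $(j,k)$, and it is $o(\sigma_{jk})$ at every other fixed pair. For bounded $d'$, the probability that $M\ge j$ is $O(\omega^{j-1})$, so the other pairs contribute $o(\omega^{j-1}\sigma_{jk})$.

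For $m+n>D$, Cauchy–Schwarz gives $\sigma_{mn}\le\|L\|^2(\mathbb Eu^{2m}\,\mathbb Ev^{2n})^{1/2}\lesssim N_X^{-D/4}$. This is negligible for a large fixed $D$. Only the term with $d'=d$ and $M=j$ remains. ∎

Since $R\propto T-1$, Eq. (6) is also a ratio of sample sizes. For type $(2,1)$, concatenation costs a factor $1+N_Y/N_X$. For linear correlation it costs nothing, at any mismatch.

This shows where the analogy with the joint covariance breaks down. Recombining the same samples cancels the terms with $m=0$ or $n=0$, which play the role of the self covariances. If the shuffled pairs came from a fresh sample, $\eta_{mn}$ would become $2(1-\mathbb Eu^m\,\mathbb Ev^n)$, and the same proof would give Eq. (6) without its denominator. The linear case would then give $2N_XN_Y/N^2$, a comparison of geometric and arithmetic means like the one in Ref. [1].

### C. Learning curve of a wide critic

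We now turn to full training. Let $J=\lfloor\tau\rfloor$ and $K=\lfloor\tau/r\rfloor$ be the highest well-sampled degrees, so that $B_J\ll T\ll B_{J+1}$ and $B'_K\ll T\ll B'_{K+1}$. Put $D_j=\min(B_j,T)$.

Assign each type $(j,k)$, with $j,k\ge0$, to the *class* $(a,b)=(\min(j,J+1),\min(k,K+1))$. Define

$$
e_{ab}=\frac1{D_aD'_b}\sum_{(j,k)\text{ in class }(a,b)}\nu_{jk},\qquad h(e)=\frac{1-\exp[-t(e+\gamma)]}{e+\gamma},\qquad g_{ab}=\lambda_{ab}\,h(e_{ab}). \tag{8}
$$

Let $C_{ab}$ be the centered sample cross covariance of $\phi_a(x)$ and $\phi'_b(y)$. In particular, $C_{11}$ is the ordinary cross covariance. In the rest of this section, sums run over $1\le a\le J+1$ and $1\le b\le K+1$.

**Theorem 2.** *For a wide critic of either design, there is $c>0$ such that, with probability tending to one, simultaneously for all $t$ and $\gamma$,*

$$
\|f-f^\circ\|\le N_X^{-c}\|f^\circ\|,\qquad f^\circ=\sum g_{ab}C_{ab}. \tag{9}
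$$

*Let $V=\sum g_{ab}^2B_aB'_b/T$. Then $\|f^\circ-\sum g_{ab}L_{ab}\|^2=(1+o(1))V$, and*

$$
\mathcal O(f)=\frac{\sum g_{ab}\|L_{ab}\|^2}{\|L\|\sqrt{\sum g_{ab}^2\|L_{ab}\|^2+V}}+o(1), \tag{10}
$$

*both in probability and uniformly in $t$ and $\gamma$.*

The proof is in Appendices A and B. To use the theorem, set $\ell=\gamma+1/t$. Equations (5) and (8) give

$$
g_{ab}\asymp\frac{\lambda_{ab}}{e_{ab}+\ell},\qquad e_{ab}\asymp\lambda_{ab}\frac{B_aB'_b}{D_aD'_b}. \tag{11}
$$

When $a\le J$ and $b\le K$, we have $e_{ab}=\lambda_{ab}$ exactly.

We say that a design *learns exactly* a set of types $\mathcal S$ if, for every $L$, the following two statements hold in probability:

$$
\sup_{t,\gamma}\mathcal O(f)=\frac{\|L_{\mathcal S}\|}{\|L\|}+o(1),\qquad\|f-L_{\mathcal S}\|\to0\ \text{ for a suitable }t\text{ at }\gamma=0 . \tag{12}
$$

The suitable $t$ may not depend on $L$ or on the data. The supremum allows any tuning, even with knowledge of $L$.

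For $\mathcal S\subset\{1,\dots,J\}\times\{1,\dots,K\}$, two conditions suffice.

- **(a)** For each type $(j,k)\notin\mathcal S$ in the range of the sums, $V/g_{jk}^2\to\infty$ uniformly in $t$ and $\gamma$.
- **(b)** For some $t$ at $\gamma=0$, we have $V\to0$, and $g_{jk}\to1$ on $\mathcal S$.

Indeed, (a) removes the types outside $\mathcal S$ from the numerator of Eq. (10). Cauchy–Schwarz then bounds the overlap by $\|L_{\mathcal S}\|/\|L\|+o(1)$. At the time given by (b), condition (a) forces $g_{jk}\to0$ outside $\mathcal S$. Hence $\|f-L_{\mathcal S}\|\to0$, and the bound is attained.

### D. Separable critic

**Theorem 3.** *A wide separable critic learns exactly*

$$
\mathcal S_{\rm sep}=\{(j,k):\ j,k\ge1,\ \ j+kr<\tau\}.
$$

*Conversely, fix any $j,k\ge1$ with $j+kr>\tau$. There is a random dependence with $|L|\le1$, and with $\|L_{jk}\|\ge1/7$ with probability tending to one, on which every estimator has overlap tending to zero in probability.*

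*Proof.* Outside $\mathcal S_{\rm sep}$, we have $V/g_{jk}^2\ge B_jB'_k/T\to\infty$, which is (a).

For (b), note that $\lambda_{ab}\asymp1/(B_aB'_b)$, and take $\ell=N_X^\beta/T$ with a small $\beta>0$. On $\mathcal S_{\rm sep}$, we have $\lambda_{jk}\gg\ell$, so $g_{jk}\to1$. Every type has $g_{ab}\lesssim\min(1,\lambda_{ab}/\ell)$. Therefore $g_{ab}^2\lesssim\lambda_{ab}/\ell$, and $V\lesssim1/(\ell T)\to0$.

For the converse, put $B=B_jB'_k$. Let $F_\xi$ be the function of type $(j,k)$ with coefficients $\xi\sim\mathcal N(0,I/B)$. Let $L$ be $\frac14\sin F_\xi$, centered in $x$ and then in $y$. Then $|L|\le1$, and both marginals are uniform.

The map $\xi\mapsto L$ is odd and $\frac14$-Lipschitz into $L^2$. Since $F_\xi(x,y)$ is standard Gaussian at each point, $\mathbb E\langle F_\xi,L\rangle=\exp(-1/2)/4$. Thus $\mathbb E\|L_{jk}\|^2\ge\exp(-1)/16$. Gaussian concentration gives $\|L_{jk}\|\ge1/7$ with probability tending to one.

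For a fixed unit function $f$, concentration also makes $\langle f,L\rangle$ centered and sub-Gaussian with variance proxy $1/(16B)$. Hence $\mathbb E\exp(4B\langle f,L\rangle^2)\le\sqrt2$. The data carry at most $T\log2$ nats about $\xi$, because $1+L\le2$. The Donsker–Varadhan inequality now gives, for any unit estimator $\hat f$,

$$
\mathbb E\langle\hat f,L\rangle^2\le\frac{T+1}{4B}\to0 .\qquad∎
$$

One separable critic, with one stopping time, thus learns every type that any method could be guaranteed to detect.

### E. Concatenated critic

For a concatenated critic, Eq. (5) gives $\lambda_{ab}\asymp N_Y^{-(a+b)}$. Types of the same total degree have comparable eigenvalues, even when their dimensions are very different.

**Theorem 4.** *A wide concatenated critic learns exactly*

$$
\mathcal S_{\rm con}=\{(j,k)\in\mathcal S_{\rm sep}:\ |\tau-(k+i)r|>j-i\ \text{ for }i=1,\dots,j-1\}. \tag{13}
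$$

*Proof of (a).* Types outside $\mathcal S_{\rm sep}$ are treated as in Theorem 3. Let $(j,k)\in\mathcal S_{\rm sep}\setminus\mathcal S_{\rm con}$. Take the smallest $i$ violating Eq. (13), and set $(a,b)=(j-i,k+i)$.

We have $(b-1)r<\tau$. This is clear if $i=1$. If it failed for $i>1$, then $i-1$ would also violate Eq. (13). Hence $b\le K+1$, and type $(a,b)$ contributes to $V$.

Now $\lambda_{ab}\asymp\lambda_{jk}=e_{jk}$ and $a\le J$. Equation (11) gives $g_{ab}/g_{jk}\gtrsim D'_b/B'_b$ for every $\ell$. Therefore

$$
\frac V{g_{jk}^2}\gtrsim B_a\min\Big(\frac{B'_b}T,\frac T{B'_b}\Big)=N_X^{\,a-|\tau-br|+o(1)}\to\infty. \tag{14}
$$

*Proof of (b).* If $\mathcal S_{\rm con}$ is empty, take $t=1$. Otherwise let $d$ be the largest total degree in $\mathcal S_{\rm con}$, attained at $(j,k)$. Then

$$
|\tau-br|>d-b\qquad\text{for every integer }b\ge0 . \tag{15}
$$

For $b\le k$ this follows from $\tau>j+kr$. For $k<b<d$ it is Eq. (13), and for $b\ge d$ it holds because $\tau\ne br$.

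Take $\ell=N_Y^{-d}N_X^{-1/4}$, so that $g\to1$ on $\mathcal S_{\rm con}$. We bound each term of $V$ in one of two ways.

If $a+b\le d$, use $g_{ab}\lesssim D_aD'_b/(B_aB'_b)$. The term is at most $N_X^{\,a-|\tau-br|+o(1)}$, which vanishes by Eq. (15).

If $a+b=d+n$ with $n\ge1$, use $g_{ab}\lesssim\lambda_{ab}/\ell$. The term is at most $N_X$ raised to the power $a+br-\tau-2rn+\frac12+o(1)$. Since $b-1\le K$, Eq. (15) gives $\tau>(b-1)r+d-b+1$. The exponent is therefore below

$$
n+r-1-2rn+\tfrac12+o(1)\le-\tfrac12+o(1).
$$

Thus $V\to0$. ∎

Equation (14) has a simple reading. In effect, the critic regresses each of the $B_a$ features of $X$ on $Y$. Each regression overfits most near $T=B'_b$, as in ordinary multiple descent [11,12]. Adding up $B_a$ such errors widens that peak by a factor $B_a$ on both sides. Regularization cannot remove it, because the noisy type and the signal have comparable eigenvalues.

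### F. Comparison between separable and concatenated critics

We have $\mathcal S_{\rm con}\subset\mathcal S_{\rm sep}$, so the best limiting overlap of the concatenated critic never exceeds that of the separable one. The sets coincide at $r=1$. At any mismatch, they contain the same types with $j=1$.

Both sets are closed under lowering $j$ or $k$; for $\mathcal S_{\rm con}$ this follows from Eq. (15), which holds for the total degree of any of its members. A dependence with a leading type is therefore detected exactly when that type is learned. Table I shows the simplest nonlinear case.

**Table I.** Sample sizes at which a dependence of leading type $(2,1)$ is detected.

| $N_Y$ | Separable | Concatenated |
|---|---|---|
| $N_X$ | $T\gg N_X^3$ | $T\gg N_X^3$ |
| $N_X^2$ | $T\gg N_X^4$ | $T\gg N_X^5$ |
| $N_X^3$ | $T\gg N_X^5$ | $T\gg N_X^7$ |
| $N_X^4$ | $T\gg N_X^6$ | $N_X^6\ll T\ll N_X^7$, or $T\gg N_X^9$ |

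In general, window $i$ of Eq. (1) ends at $\tau_i=j+kr+i(r-1)$. It begins after $\tau_{i-1}$ exactly when $r>2(j-i)+1$. This has two consequences.

First, the concatenated critic detects the signal at all larger sample sizes only beyond $T=N_XN_Y^{j+k-1}$. This is $(N_Y/N_X)^{j-1}$ times the separable threshold, the same factor as in Theorem 1.

Second, for $r>1$, the sample sizes at *first* detection have the ratio

$$
\frac{T_{\rm con}}{T_{\rm sep}}=\Big(\frac{N_Y}{N_X}\Big)^{\max\{0,\;j-\lceil(r-1)/2\rceil\}+o(1)} . \tag{16}
$$

For $j\ge2$, this advantage grows gradually up to $r=3$. It then drops at $r=3,5,\dots,2j-1$, as gaps open between the windows. For every $r>3$ there is a range in which more data take an optimally tuned concatenated critic from positive overlap to zero.

The deficit can be removed by balancing the inputs.

**Corollary.** *A wide concatenated critic fed with $\big(x\sqrt{N/(2N_X)},\;y\sqrt{N/(2N_Y)}\big)$ learns exactly $\mathcal S_{\rm sep}$.*

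*Proof.* Its kernel is given by Eq. (3) with $\omega$ replaced by $1/2$. These coefficients are positive and dimension-free, so Theorem 3 applies. ∎

## IV. DISCUSSION

We determined which nonlinear dependencies wide separable and concatenated critics can detect, for all polynomial scalings of the dimensions and sample size away from phase boundaries. The proposal of Ref. [1] is right in direction: mismatch favors the separable critic. It needs two amendments. There is no polynomial advantage unless the dependence is nonlinear in the smaller variable, and the advantage at first detection is not monotone in the mismatch.

The mechanism also differs from the linear one. Fluctuations within $X$ or within $Y$, which harm the joint covariance, cancel in the contrastive objective. The harm comes instead from spurious *cross* correlations that have the same total degree as the signal but involve more factors of the larger variable. Separate first layers suppress them because each variable is normalized by its own dimension. Hybrid critics, which concatenate two separately encoded variables [7], have kernels of the separable form and share this benefit. In practice, the corollary suggests giving the two variables equal total variance before concatenating them.

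Several questions remain open. Theorems 2–4 assume isotropic marginals and the quadratic objective, and Theorem 4 also assumes a smooth activation. For InfoNCE, for concatenated ReLU networks, and for networks that learn features, we have only Theorem 1. Wide critics also make no use of low rank. They are optimal over general dependencies, but for a single linear latent variable the spectral methods of Refs. [1–4] need far fewer samples. Whether the blind windows survive in critics that can exploit such structure is the natural next problem.

## APPENDIX A: ESTIMATES FOR THE SAMPLE MATRICES

Below, $\varepsilon$ stands for any quantity bounded by $N_X^{-c}$ for some fixed $c>0$. In particular, $\varepsilon N_X^{o(1)}$ is again $\varepsilon$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $\Phi_j$ be the $T\times B_j$ matrix with rows $\phi_j(x_i)^\top/\sqrt T$, so that $C_{ab}=\Phi_a^\top H\Phi'_b$. Put

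$$
Q_j=(D_j/B_j)\,\Phi_j\Phi_j^\top .
$$

For $j>J$, we have $Q_j=I+\Delta_j$, where $\Delta_j$ has zero diagonal and off-diagonal entries $p_j(x_i\cdot x_l/N_X)$.

For $j\le J$, let $P_{\le j}$ project onto the columns of $\Phi_0,\dots,\Phi_j$, and set $P_j=P_{\le j}-P_{\le j-1}$. Finally, put $P_{J+1}=I-P_{\le J}$ and $\delta=\sqrt{T/B_{J+1}}$. Our assumption on $\tau$ gives $\delta\le\varepsilon$ and $B_J/T\le\varepsilon$.

**Lemma.** *With probability tending to one, the following hold, together with their versions with $X$ and $Y$ exchanged.*

1. *The matrix $\Phi=(\Phi_0,\dots,\Phi_J)$ obeys $\|\Phi^\top\Phi-I\|\le\varepsilon$.*
2. *We have $\|\Delta_{J+1}\|\le\delta N_X^{o(1)}$ and $\sup_{j\ge J+2}\|\Delta_j\|\le\varepsilon\delta$.*
3. *For $1\le a\le J$,*
$$\|P_aP'_{\le K}\|_F^2\le\varepsilon B_a,\qquad\|P_a\Delta'_{K+1}P'_{\le K}\|_F^2\le\varepsilon\,\delta'^2B_a .$$
4. *For $1\le a\le J+1$ and $1\le b\le K+1$, the error $Z=C_{ab}-L_{ab}$ obeys*
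$$\|Z\|_F^2=(1+o(1))B_aB'_b/T,\qquad|\langle Z,L_{ab}\rangle|\le o(1)\|Z\|_F\|L_{ab}\|_F .$$

*Proof.* We use hypercontractivity [17]. Polynomials of bounded degree on a sphere, and hence on a product of two spheres, obey $\|F\|_p\le C_p\|F\|_2$ uniformly in the dimensions.

*Item 1.* The vectors $(\phi_0,\dots,\phi_J)(x_i)$ are independent and isotropic, with constant squared length $O(B_J)$. The matrix Chernoff bound [18] gives an error $O(\sqrt{B_J\log T/T})$.

*Item 2.* We use Theorem 5.62 of Ref. [19]. If $\xi_1,\dots,\xi_T\in\mathbb R^B$ are independent and isotropic, with $|\xi_i|^2=B\ge T$, then

$$
\mathbb E\Big\|\tfrac1B[\xi_i\cdot\xi_l]_{i,l}-I\Big\|\le C\sqrt{\frac{m\log T}{B}},\qquad m=\frac1B\,\mathbb E\max_i\sum_{l\ne i}(\xi_i\cdot\xi_l)^2 .
$$

Take $\xi_i=\phi_j(x_i)$. Hypercontractivity applied to $\sqrt{B_j}\,p_j$ gives $m\le C_pT^{1+2/p}$ for every $p$. Thus $\|\Delta_j\|\le N_X^{o(1)}\sqrt{T/B_j}$ for each fixed $j>J$.

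For the remaining degrees, $B_j\ge\binom{N_X+j-2}{j}$ gives

$$
\sum_{j>D}\mathbb E\|\Delta_j\|_F^2\le T^2\sum_{j>D}B_j^{-1}\lesssim T^2N_X^{-D}.
$$

A large fixed $D$ and Markov's inequality finish this item.

*Item 3.* By item 1 and Markov's inequality, it suffices to bound two expectations for $j\le a$ and $k\le K$. The first is

$$
\mathbb E\|\Phi_j^\top\Phi'_k\|_F^2\le B_jB'_k/T+\|1+L\|^2\le\varepsilon B_a .
$$

For the second, write $\Phi_j^\top\Delta'_{K+1}\Phi'_k=T^{-1}\sum_{i\ne l}M_{il}$, where

$$
M_{il}=p'_{K+1}(y_i\cdot y_l/N_Y)\,\phi_j(x_i)\,\phi'_k(y_l)^\top .
$$

Averaging $M_{il}$ over sample $l$ gives zero, because $k\ne K+1$. Hence $\mathbb E\langle M_{il},M_{i'l'}\rangle$ vanishes except in two cases:

- If $\{i,l\}=\{i',l'\}$, it is at most $B_jB'_k/B'_{K+1}$.
- If $l=l'$ and $i\ne i'$, it equals $B'_k\|L_{j,K+1}\|_F^2/(B'_{K+1})^2$.

There are at most $2T^2$ terms of the first kind and $T^3$ of the second. Since $T\le B'_{K+1}$,

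$$
\mathbb E\|\Phi_j^\top\Delta'_{K+1}\Phi'_k\|_F^2\lesssim\frac{B_jB'_k}{B'_{K+1}}=\delta'^2\,\frac{B_jB'_k}{T}\le\varepsilon\,\delta'^2B_a .
$$

*Item 4.* Put $B=B_aB'_b$ and $\xi_i=\phi_a(x_i)\phi'_b(y_i)^\top-L_{ab}$. These matrices are independent and centered, and $\|\xi_i\|_F^2=(1+o(1))B$ surely.

Their covariance operator $\Sigma$ is bounded. Indeed, a polynomial $F$ of type $(a,b)$ has second moment at most $\|1+L\|\,\|F\|_4^2\lesssim\|F\|^2$ under the joint law. The off-diagonal part of $\|\bar\xi\|_F^2$ therefore has mean zero and variance at most $2\operatorname{tr}\Sigma^2/T^2\lesssim B/T^2$, while its diagonal part is $(1+o(1))B/T$. Also, $\langle\bar\xi,L_{ab}\rangle$ has variance $\lesssim\|L_{ab}\|_F^2/T$.

Finally, $Z$ differs from $\bar\xi$ by a product of two sample means, of norm $O_P(\sqrt B/T)$. Since $B,T\to\infty$, both claims follow. ∎

## APPENDIX B: CALCULATION OF THE TRAINED CRITIC

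We work on the event of the lemma. It does not involve $t$ or $\gamma$, and the rest of the proof of Theorem 2 is deterministic.

**The training equation.** The critic has the form

$$
f=\frac1T\sum_{i,l}A_{il}\,\Theta(\,\cdot\,,(x_i,y_l)),\qquad\text{so that}\qquad f_{jk}=\lambda_{jk}\Phi_j^\top A\Phi'_k .
$$

For a type $(j,k)$ in class $(a,b)$, put $\pi_{jk}=\nu_{jk}/(D_aD'_be_{ab})$. These weights sum to one over each class. The matrix with entries $f(x_i,y_l)/T$ is

$$
\mathcal KA=\sum_{j,k\ge0}\pi_{jk}\,e_{ab}\,Q_jAQ'_k .
$$

Equation (4) reads $\hat J=\langle H,\mathcal KA\rangle-\|\mathcal KA\|_F^2/2$. Gradient ascent in the Hilbert space is $\dot A=H-\mathcal KA-\gamma A$, and hence $A=h(\mathcal K)H$.

Split each $T\times T$ matrix $G$ into blocks $G_{ab}=P_aGP'_b$, with $0\le a\le J+1$ and $0\le b\le K+1$. Since $P_0=P'_0=I-H$, we have

$$
H=\sum_{a,b\ge1}P_aP'_b .
$$

Let $\mathcal K_0$ multiply block $(a,b)$ by $e_{ab}$. By Eq. (5), $e_{ab}\asymp\alpha^a/(D_aD'_b)$ and $\pi_{ab}\asymp1$. In particular,

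$$
e_{ab}\le\varepsilon\,e_{a'b'}\qquad\text{if }a\ge a',\ b\ge b',\ (a,b)\ne(a',b'). \tag{B1}
$$

We want to replace $\mathcal K$ by $\mathcal K_0$. An ordinary perturbation bound is too weak, since $\|H\|_F^2=T-1$. We use a norm that discounts the undersampled directions:

$$
\|G\|_*=\|WGW'\|_F,\qquad W=P_{\le J}+\delta P_{J+1}.
$$

Distinct blocks remain orthogonal in this norm.

**Estimates for one variable.** Item 1 gives $\|\sum_{i\le j}Q_i-P_{\le j}\|\le\varepsilon$, and hence $\|Q_j-P_j\|\le\varepsilon$, for $j\le J$. Define $\Lambda=P_{\le J}\Delta_{J+1}P_{J+1}$. Items 1 and 2 give, uniformly in $j$,

$$
\begin{gathered}
Q_jP_a=0\ \text{ for }a>j,\qquad\|WQ_jW^{-1}\|+\|W\Lambda W^{-1}\|\le N_X^{o(1)},\\
\big\|W\big(Q_jP_a-P_a-\mathbf 1_{j=J+1}\Lambda\big)W^{-1}\big\|\le\varepsilon\ \text{ for }a=\min(j,J+1).
\end{gathered} \tag{B2}
$$

Next put $U_j=(D_j/B_j)\Phi_j^\top W^{-1}$, so that $U_j^\top U_j=(D_j/B_j)W^{-1}Q_jW^{-1}$. The same items give

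$$
\begin{gathered}
U_jP_a=0\ \text{ for }a>j,\qquad\|U_jP_a\|\le\varepsilon\ \text{ for }a<j,\\
\tfrac12|\xi|\le|U_a\xi|\le2|\xi|\ \text{ on the range of }P_a .
\end{gathered} \tag{B3}
$$

**The perturbation.** Let $\mathcal E=(\mathcal K-\mathcal K_0)\mathcal K_0^{-1}$, and apply it to a matrix $G$ in block $(a,b)$.

By Eq. (B2), a class with a smaller first or second index contributes nothing. By Eqs. (B1) and (B2), the other classes different from $(a,b)$ contribute at most $\varepsilon\|G\|_*$. The class $(a,b)$ itself is described by the second line of Eq. (B2).

Thus $\mathcal E=\mathcal L+\mathcal R$, where $\mathcal R$ has operator norm at most $\varepsilon$ for $\|\cdot\|_*$. On each block, $\mathcal LG$ is a combination, with coefficients in $[0,1]$, of

$$
\Lambda G,\qquad G\Lambda'^\top,\qquad\Lambda G\Lambda'^\top .
$$

The operator $\mathcal L$ has norm at most $N_X^{o(1)}$ and need not be small. Two properties make it harmless.

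First, each of its terms lowers an index from $J+1$ or from $K+1$, and no term raises an index. Hence $(S\mathcal L)^3=0$ for any operator $S$ that multiplies blocks by scalars. If these scalars are bounded, a Neumann series in $\mathcal R$ gives

$$
\|(I+S\mathcal E)^{-1}\|_{*\to*}\le N_X^{o(1)} . \tag{B4}
$$

Second, $\mathcal L$ is small on the blocks of $H$. It vanishes on $P_aP'_b$ when $a\le J$ and $b\le K$.

For $G=P_aP'_{K+1}$ with $1\le a\le J$, item 3 gives $\|G\|_*^2\ge\delta'^2B_a/2$. Items 2 and 3 give

$$
\|G\Lambda'^\top\|_*\le\|P_a\Delta'_{K+1}P'_{\le K}\|_F+\|P_aP'_{\le K}\|_F\,\|\Delta'_{K+1}\|\le\varepsilon\,\delta'\sqrt{B_a}.
$$

The blocks $P_{J+1}P'_b$ with $1\le b\le K$ are treated symmetrically.

For $G=P_{J+1}P'_{K+1}$, we have $\|G\|_*^2\ge\delta^2\delta'^2T/2$. Each of the three terms has rank $O(B_J+B'_K)\le\varepsilon T$, and its weighted operator norm is at most $\delta\delta'N_X^{o(1)}$.

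In all cases, therefore,

$$
\|\mathcal E(P_aP'_b)\|_*\le\varepsilon\|P_aP'_b\|_*\qquad(a,b\ge1). \tag{B5}
$$

**Resolvents and training time.** Let $z=0$ or $|\arg z|\le3\pi/4$. Then $S=\mathcal K_0(\mathcal K_0+z)^{-1}$ multiplies blocks by bounded scalars. The matrix $G(z)=\mathcal K_0(\mathcal K+z)^{-1}H$ solves $G(z)=S(H-\mathcal EG(z))$. By Eqs. (B4) and (B5),

$$
\|G(z)-SH\|_*=\|(I+S\mathcal E)^{-1}S\mathcal ESH\|_*\le\varepsilon\|SH\|_* . \tag{B6}
$$

Taking $z=\gamma$ covers $t=\infty$. For finite $t$, write

$$
h(e)=\frac1{2\pi i}\int\frac{\exp(\zeta t)}{\zeta}\,\frac{d\zeta}{e+\gamma+\zeta}.
$$

The contour consists of the rays $\arg\zeta=\pm3\pi/4$ with $|\zeta|\ge1/t$, joined by the arc of radius $1/t$ through the positive axis. On this contour, $|e+\gamma+\zeta|^{-1}\lesssim h(e)$ and $\int|\exp(\zeta t)/\zeta|\,|d\zeta|\lesssim1$.

Integrating Eq. (B6) with $z=\gamma+\zeta$ shows that $G=\mathcal K_0A$ obeys

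$$
\|G-G^\circ\|_*\le\varepsilon\|G^\circ\|_*,\qquad G^\circ=\sum_{a,b\ge1}s_{ab}P_aP'_b,\qquad s_{ab}=e_{ab}\,h(e_{ab}). \tag{B7}
$$

**Returning to functions.** For a type $(j,k)$ in class $(a,b)$,

$$
f_{jk}=\pi_{jk}\sum_{a'\le a,\;b'\le b}\frac{e_{ab}}{e_{a'b'}}\;U_j\,WG_{a'b'}W'\,U_k'^\top .
$$

The weights $\pi_{jk}$ have a bounded sum. By Eqs. (B1) and (B3), all terms with $(j,k)\ne(a',b')$ together have norm at most $\varepsilon\|G\|_*$. With Eq. (B7), this shows that $f$ is within $\varepsilon\|G^\circ\|_*$ of the function $\tilde f$ with components

$$
\tilde f_{ab}=\pi_{ab}\,s_{ab}\,U_aWP_aP'_bW'U_b'^\top,\qquad1\le a\le J+1,\quad1\le b\le K+1 .
$$

Equation (B3) and $\pi_{ab}\asymp1$ give $\|\tilde f\|\asymp\|G^\circ\|_*$.

On the other hand,

$$
g_{ab}C_{ab}=\pi_{ab}\,s_{ab}\sum_{1\le a'\le a,\;1\le b'\le b}U_aWP_{a'}P'_{b'}W'U_b'^\top .
$$

The term $(a',b')=(a,b)$ is $\tilde f_{ab}$. Since $e\,h(e)$ increases with $e$, we have $s_{ab}\le s_{a'b'}$ in the other terms. By Eq. (B3), their total norm is at most $\varepsilon\|G^\circ\|_*$.

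Thus $f$ and $f^\circ$ are both within $\varepsilon\|\tilde f\|$ of $\tilde f$, which proves Eq. (9).

Finally, item 4 and the orthogonality of different types give $\|f^\circ-\sum g_{ab}L_{ab}\|^2=(1+o(1))V$. They also give

$$
\|f^\circ\|^2=(1+o(1))\Big(\sum g_{ab}^2\|L_{ab}\|_F^2+V\Big),\qquad\langle f^\circ,L\rangle=\sum g_{ab}\|L_{ab}\|_F^2+o(\sqrt V).
$$

Together with Eq. (9), these prove Eq. (10). ∎
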